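\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\let\proof\relax
\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dw}{\,\frac{d\omega}{2\pi}}

\title{\LARGE \bf Joint Actuator-sensor Design for Symmetric, Stable Systems\\ with Arbitrary Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to place actuators and sensors of prescribed gains so as to minimize the steady-state linear-quadratic-Gaussian (LQG) cost. The system matrix is symmetric and negative definite, and the cost weights and noise covariances are identity matrices. In this setting, the optimal design was known for one actuator and one sensor of sufficiently small gains. We find the global minimum for any number of actuators and sensors and for all gains. It is attained by assigning the $i$th largest actuator gain and the $i$th largest sensor gain to the $i$th slowest mode. For one actuator and one sensor, we further prove that, at all positive gains, every local minimum is global and the double bracket gradient flow converges to a global minimum from almost every initial condition. If, in addition, the slowest mode is simple, then this flow has exactly one stable equilibrium.
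\end{abstract}

\section{Introduction}
The performance of an optimal controller is limited by the directions in which it can push the state and by the directions in which it can observe it. When these directions can be chosen, one faces a second, non-convex optimization problem on top of the control problem. We consider this problem for the system
\begin{equation}\label{eq:system}
\left\{
\begin{array}{l}
dx_t = Ax_t\,dt + bu(t)\,dt + dw_t,\\
dy_t = c^\top x_t\,dt + d\nu_t,
\end{array}
\right.
\end{equation}
with actuator matrix $b\in\R^{n\times m}$, sensor matrix $c\in\R^{n\times p}$, and independent standard Wiener processes $w_t$ and $\nu_t$. Let $\Phi$ be the least value of
$$
\lim_{T\to\infty}\mathbb{E}\left(\frac1T\int_0^T (|x_t|^2+|u(t)|^2)\,dt\right)
$$
that output feedback can achieve. The {\em gains}, by which we mean the eigenvalues of $bb^\top$ and $cc^\top$, are prescribed. We ask which pair $(b,c)$ minimizes $\Phi$, and whether gradient descent finds it.

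{\em Literature review.} The problem was posed, for $m=p=1$, by Chen~\cite{chen2018}, who showed that the gradient flow of $\Phi$ is a pair of coupled double bracket equations. For $A$ negative definite with distinct eigenvalues, Theorem~2 of~\cite{chen2018} states that the rescaled flow has a unique stable equilibrium in the limit of zero gains. At this equilibrium, $b$ and $c$ both point along the slowest mode. The proof is sketched there, and a corollary carries the conclusion to sufficiently small gains by perturbation. The case of several actuators and sensors is left as a direction of research.

That work builds on Belabbas~\cite{belabbas}, who treated the design of sensors alone. He allowed any Hurwitz matrix $A$ and several orthonormal sensors, and proved uniqueness of the local minimum for generic weights, again at small gain.

Later work on the joint problem has been mostly computational. It includes branch and bound over a finite set of candidates~\cite{huang}, first-order conditions and an alternating algorithm for general actuator and sensor matrices~\cite{yang}, and gradient methods for co-design~\cite{ramadan}. The last two apply to general systems but do not certify global optimality. Actuator design for controllability criteria is analyzed in~\cite{chenbelabbas,gz,tz}. The absence of spurious local minima proved in~\cite{zhengtang} concerns optimization over the controller, with $b$ and $c$ fixed. To our knowledge, the small-gain restriction of~\cite{chen2018} has not been removed before.

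{\em Contribution and organization of the paper.} We keep the setting of~\cite{chen2018}: $A$ is symmetric and negative definite, and the weights and covariances are identities. Section~II formulates the problem. We then prove two results.

In Section~III, we compute the global minimum of $\Phi$ in closed form for all $m$ and $p$ and for all gains, equal or not (Theorem~\ref{thm:global}). The formula extends to negative semi-definite $A$, and hence to Laplacian dynamics, provided that the design is stabilizable and detectable.

In Section~IV, we return to $m=p=1$ and extend Theorem~2 of~\cite{chen2018} and its corollary to all positive gains (Theorem~\ref{thm:flow}). Only the largest eigenvalue of $A$ has to be simple for the stable equilibrium to be unique. Almost global convergence needs no assumption on multiplicities. In place of a perturbation argument, we construct an explicit direction of negative curvature at each equilibrium that is neither a global minimum nor a global maximum.

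\section{Preliminaries and problem formulation}

\subsection{The LQG cost of a symmetric system}
Let $G:=bb^\top$ and $H:=cc^\top$. An orthogonal change of coordinates gives $A=-L$, where
$$
L=\diag(l_1,\ldots,l_n),\qquad 0<l_1\le\cdots\le l_n .
$$
Thus the standard basis vector $e_i$ is the $i$th slowest mode. Inequalities between symmetric matrices refer to the positive semi-definite order. By the separation principle (see, e.g.,~\cite{chen2018,yang}),
\begin{equation}\label{eq:cost}
\Phi(G,H)=\tr(K+KGK\Sigma),
\end{equation}
where $K$ and $\Sigma$ are the unique positive definite solutions to
\begin{equation}\label{eq:are}
\left\{
\begin{array}{l}
LK+KL+KGK=I,\\
L\Sigma+\Sigma L+\Sigma H\Sigma=I.
\end{array}
\right.
\end{equation}
We write $K=K(G)$, so that $\Sigma=K(H)$ and $K(0)=(2L)^{-1}$. Define
$$
X(G):=K(0)-K(G),
$$
and equip the symmetric matrices with the inner product
$$
\langle X,Y\rangle:=\tr\big(X(LY+YL)\big).
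$$
The first formula below is the classical one obtained by completing the square.

\begin{lemma}\label{lem:cost}
For $G,H\ge0$, we have
\begin{gather}
K(G)=\big(L+(L^2+G)^{1/2}\big)^{-1},\label{eq:sqrt}\\
LX(G)+X(G)L=KGK,\label{eq:lyap}\\
\Phi(G,H)=\tr K(0)-f(G,H),\label{eq:saving}
\end{gather}
where $f(G,H):=\langle X(G),X(H)\rangle$. Moreover, $G\le G'$ implies $X(G)\le X(G')$.
\end{lemma}

\begin{proof}
With $P:=K^{-1}$, the first equation in~\eqref{eq:are} is equivalent to $(P-L)^2=L^2+G$. So~\eqref{eq:sqrt} is its positive definite solution. Monotonicity follows because the square root preserves the matrix order and inversion reverses it. Equation~\eqref{eq:lyap} is a restatement of~\eqref{eq:are}. Finally,~\eqref{eq:cost} and~\eqref{eq:are} give $\Phi=\tr K+\tr\Sigma-\langle K,\Sigma\rangle$. This is~\eqref{eq:saving}, since $\langle K(0),Y\rangle=\tr Y$ for every $Y$.
\end{proof}

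The function $f$ is the saving achieved over the uncontrolled system.

\subsection{Problem formulation: design with prescribed gains}
\noindent{\bf Design problem.} Given $\epsilon_1\ge\cdots\ge\epsilon_n\ge0$ and $\delta_1\ge\cdots\ge\delta_n\ge0$, minimize $\Phi(G,H)$ over all symmetric $G$ with eigenvalues $\epsilon_i$ and all symmetric $H$ with eigenvalues $\delta_i$.
\vspace{4pt}

With $m$ actuators and $p$ sensors, $\epsilon_i=0$ for $i>m$ and $\delta_i=0$ for $i>p$. For $m=p=1$, we write $G=\epsilon B$ and $H=\delta C$, where $\epsilon=|b|^2$, $\delta=|c|^2$, and $B,C$ lie in the manifold $\mathcal X$ of rank-one orthogonal projections. By~\cite[Theorem~1]{chen2018}, the gradient descent flow of $\Phi$ on $\mathcal X^2$, for the normal metric, is
\begin{equation}\label{eq:flow}
\left\{
\begin{array}{l}
\dot B=\epsilon\delta\,[B,[B,KMK]],\\
\dot C=\epsilon\delta\,[C,[C,\Sigma N\Sigma]],
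\end{array}
\right.
\end{equation}
where $M$ and $N$ solve
$$
\left\{
\begin{array}{l}
(A-GK)M+M(A-GK)^\top+\Sigma C\Sigma=0,\\
(A-\Sigma H)^\top N+N(A-\Sigma H)+KBK=0.
\end{array}
\right.
$$
We will use only that~\eqref{eq:flow} is the gradient descent flow of $\Phi$ for a real analytic metric.

\section{The global minimum for multiple\\ actuators and sensors}
In this section we solve the design problem. The cost of a scalar system with decay rate $l$ and gains $\epsilon,\delta$ is
$$
\varphi(l,\epsilon,\delta):=\frac{\sqrt{l^2+\epsilon}+\sqrt{l^2+\delta}}{(l+\sqrt{l^2+\epsilon})(l+\sqrt{l^2+\delta})}.
$$

\begin{theorem}\label{thm:global}
Let $A=-L$ be symmetric and negative definite. If $G,H\ge0$ have eigenvalues $\epsilon_1\ge\cdots\ge\epsilon_n$ and $\delta_1\ge\cdots\ge\delta_n$, then
\begin{equation}\label{eq:global}
\Phi(G,H)\ \ge\ \sum_{i=1}^n\varphi(l_i,\epsilon_i,\delta_i).
\end{equation}
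Equality holds for $G^*:=\diag(\epsilon_1,\ldots,\epsilon_n)$ and $H^*:=\diag(\delta_1,\ldots,\delta_n)$.
\end{theorem}

\begin{remark}
Suppose that the constraints on the design involve only $b^\top b$ and $c^\top c$. Examples are bounds on the norms of individual columns and bounds on the total gain. Then Theorem~\ref{thm:global} reduces the design to a choice of the scalars $\epsilon_i$ and $\delta_i$.
\end{remark}

We first prove two inequalities for a single Riccati equation. We then combine them to handle the coupling between $G$ and $H$.

\subsection{Two inequalities for the Riccati solution}
We use standard facts from~\cite[Ch.~III and~V]{bhatia}. One is Lidskii's theorem: for symmetric $S$ and $T$, the vector $\lambda^\uparrow(S)+\lambda^\downarrow(T)$ is majorized by $\lambda(S+T)$. Here the arrows indicate increasing and decreasing order of the eigenvalues. As the square root is concave, it follows that for $S,T\ge0$,
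\begin{equation}\label{eq:lidskii}
\tr (S+T)^{1/2}\le\sum_j\big(\lambda_j^\uparrow(S)+\lambda_j^\downarrow(T)\big)^{1/2}.
\end{equation}
The next proof compresses onto a subspace adapted to two eigenbases at once. This device goes back to Wielandt~\cite{wielandt} and to Hersch and Zwahlen~\cite{hz}.

\begin{proposition}\label{prop:trace}
Let $F=\diag(F_1,\ldots,F_n)$ with $0<F_1\le\cdots\le F_n$, and let $G\ge0$ have eigenvalues $\epsilon_1\ge\cdots\ge\epsilon_n$. Then
$$
\tr\big(L+(F+G)^{1/2}\big)^{-1}\ge\sum_{i=1}^n\frac1{l_i+\sqrt{F_i+\epsilon_i}}.
$$
\end{proposition}

\begin{proof}
Put $R:=(F+G)^{1/2}$, $P:=L+R$, and $p_i:=l_i+\sqrt{F_i+\epsilon_i}$. Let $u_1,\ldots,u_n$ be orthonormal with $Gu_i=\epsilon_iu_i$. Orthogonal matrices with nonzero leading principal minors are dense in the orthogonal group. By continuity, we may assume that $[u_1,\ldots,u_n]$ is one of them. Then, for each $i$, some vector $x_i\in e_i+\spn(e_1,\ldots,e_{i-1})$ is orthogonal to $u_1,\ldots,u_{i-1}$. The $x_i$ are linearly independent, and
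$$
x_i\in\spn(e_1,\ldots,e_i)\cap\spn(u_i,\ldots,u_n).
$$

Fix $i_1<\cdots<i_r$, let $\mathcal S:=\spn(x_{i_1},\ldots,x_{i_r})$, and denote compression to $\mathcal S$ by a subscript. The Courant--Fischer theorem, applied with the subspace $\spn(x_{i_1},\ldots,x_{i_j})$, gives
$$
\lambda_j^\uparrow(L_{\mathcal S})\le l_{i_j},\qquad \lambda_j^\uparrow(F_{\mathcal S})\le F_{i_j}.
$$
Applied with $\spn(x_{i_j},\ldots,x_{i_r})$, it gives $\lambda^\downarrow_j(G_{\mathcal S})\le\epsilon_{i_j}$. Also, $(R_{\mathcal S})^2\le(R^2)_{\mathcal S}$, so $R_{\mathcal S}\le(F_{\mathcal S}+G_{\mathcal S})^{1/2}$. By Ky Fan's minimum principle and~\eqref{eq:lidskii},
$$
\sum_{j=1}^r\lambda_j^\uparrow(P)\le\tr L_{\mathcal S}+\tr R_{\mathcal S}\le\sum_{j=1}^r p_{i_j}.
$$

The indices were arbitrary, so all partial sums of $p_j^\uparrow-\lambda_j^\uparrow(P)$ are nonnegative. By convexity of $1/x$ and summation by parts,
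$$
\sum_j\left(\frac1{\lambda_j^\uparrow(P)}-\frac1{p_j^\uparrow}\right)\ge\sum_j\frac{p_j^\uparrow-\lambda_j^\uparrow(P)}{(p_j^\uparrow)^2}\ge0. \qedhere
$$
\end{proof}

With $F=L^2$, Prop.~\ref{prop:trace} solves the sensor design problem of~\cite{belabbas} at all gains, for negative definite $A$ and identity weights.

For the second inequality, we introduce the increasing function
$$
\tau(\gamma):=\frac{\sqrt{1+\gamma}-1}{\sqrt{1+\gamma}+1},\qquad \gamma\ge0 .
$$

\begin{lemma}\label{lem:floor}
If $G\ge\gamma L^2$ with $\gamma\ge0$, then
$$
LX(G)+X(G)L\ge\tau(\gamma)I,
$$
with equality if $G=\gamma L^2$.
\end{lemma}

\begin{proof}
Let $\rho:=\sqrt{1+\gamma}$, $R:=(L^2+G)^{1/2}$, and $P:=L+R$. By~\eqref{eq:sqrt} and~\eqref{eq:lyap}, we must show $G\ge\tau(\gamma)P^2$. From $(R-\rho L)^2\ge0$ we get $P^2\le(1+\rho)(R^2/\rho+L^2)$. Therefore
\begin{align*}
G-\tau(\gamma)P^2&\ge R^2-L^2-(\rho-1)(R^2/\rho+L^2)\\
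&=(G-\gamma L^2)/\rho\ \ge\ 0 .
\end{align*}
If $G=\gamma L^2$, then $R=\rho L$ and each step is an equality.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}
We connect $(G,H)$, by a monotone chain, to a pair that depends only on the gains. Lemma~\ref{lem:floor} bounds the change of $f$ at each step by traces, and Prop.~\ref{prop:trace} bounds the traces.

{\em 1. The chain.} For $j=1,\ldots,n$, let $\gamma_j:=\epsilon_j/l_j^2$ and
$$
G_j:=\max(G,\epsilon_j)+\gamma_j\max(L^2-l_j^2I,\,0),
$$
where $\max(S,t)$ is obtained from $S$ by replacing each eigenvalue $\lambda$ with $\max(\lambda,t)$. Both summands are nonincreasing in $j$. Hence
$$
\gamma_1L^2=G_1\ge G_2\ge\cdots\ge G_n=G .
$$
Moreover, $G_j\ge\epsilon_jI+\gamma_j(L^2-l_j^2I)=\gamma_jL^2$. Define $H_j$ from $H$ in the same way, and put
\begin{align*}
X_j&:=X(G_j), & \tau_j&:=\tau(\epsilon_j/l_j^2),\\
Y_j&:=X(H_j), & \tilde\tau_j&:=\tau(\delta_j/l_j^2).
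\end{align*}
All four sequences are nonincreasing. By Lemma~\ref{lem:floor},
\begin{equation}\label{eq:floors}
LX_j+X_jL\ge\tau_jI,\qquad LY_j+Y_jL\ge\tilde\tau_jI .
\end{equation}

{\em 2. A bound by traces.} For $j\ge2$, the matrices $X_j-X_{j-1}$ and $Y_j-Y_{j-1}$ are negative semi-definite. So~\eqref{eq:floors} gives
\begin{align}
\langle X_j,Y_j\rangle&-\langle X_{j-1},Y_{j-1}\rangle\notag\\
&=\langle X_j-X_{j-1},Y_j\rangle+\langle Y_j-Y_{j-1},X_{j-1}\rangle\notag\\
&\le\tilde\tau_j\tr(X_j-X_{j-1})+\tau_{j-1}\tr(Y_j-Y_{j-1}).\label{eq:step}
\end{align}
Summing over $j$, we obtain
\begin{multline}\label{eq:telescope}
f(G,H)\le\langle X_1,Y_1\rangle+\sum_{j=2}^n\tilde\tau_j(\tr X_j-\tr X_{j-1})\\
+\sum_{j=2}^n\tau_{j-1}(\tr Y_j-\tr Y_{j-1}).
\end{multline}
The matrices $X_1$ and $Y_1$ depend only on $L$ and the gains. For $2\le j<n$, the coefficients of $\tr X_j$ and $\tr Y_j$ in~\eqref{eq:telescope} are $\tilde\tau_j-\tilde\tau_{j+1}$ and $\tau_{j-1}-\tau_j$. For $j=n$, they are $\tilde\tau_n$ and $\tau_{n-1}$. All of these are nonnegative.

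{\em 3. Comparison with the diagonal pair.} Mark with a star the objects built from $(G^*,H^*)$. Apply Prop.~\ref{prop:trace} with
$$
F=L^2+\gamma_j\max(L^2-l_j^2I,\,0)
$$
and with $\max(G,\epsilon_j)$ in place of $G$. It gives $\tr K(G_j)\ge\tr K(G_j^*)$, that is, $\tr X_j\le\tr X_j^*$. Likewise, $\tr Y_j\le\tr Y_j^*$. So the right hand side of~\eqref{eq:telescope} is largest at $(G^*,H^*)$.

We claim that~\eqref{eq:step} is an equality at this pair. All starred matrices are diagonal. The $i$th diagonal entry of $G_j^*$ is $\epsilon_i$ for $i\le j$ and $\gamma_jl_i^2$ for $i\ge j$, and similarly for $H_j^*$. Hence $X^*_j-X^*_{j-1}$ and $Y^*_j-Y^*_{j-1}$ are supported on the indices $i\ge j$. On these indices, the equality case of Lemma~\ref{lem:floor} shows that the diagonal entries of $2LY_j^*$ and $2LX_{j-1}^*$ are $\tilde\tau_j$ and $\tau_{j-1}$. This proves the claim.

It follows that $f(G,H)\le f(G^*,H^*)$. At $(G^*,H^*)$ the system splits into $n$ scalar systems, so $\Phi(G^*,H^*)=\sum_i\varphi(l_i,\epsilon_i,\delta_i)$. \hfill$\qed$

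\begin{corollary}\label{cor:semidefinite}
Theorem~\ref{thm:global} remains true for symmetric negative semi-definite $A$, provided that~\eqref{eq:system} is stabilizable and detectable.
\end{corollary}

\begin{proof}
By the Hautus test, the hypothesis means that $L^2+G>0$ and $L^2+H>0$. Counting ranks, we see that $\epsilon_i,\delta_i>0$ whenever $l_i=0$. So $(G^*,H^*)$ satisfies the hypothesis as well, and each $\varphi(l_i,\epsilon_i,\delta_i)$ is finite. Formula~\eqref{eq:sqrt} remains valid. We may therefore apply the theorem to $L+tI$ and let $t\downarrow0$.
\end{proof}

\begin{remark}\label{rmk:unstable}
The diagonal pair need not be optimal if $A$ has a positive eigenvalue. Take $A=\diag(1,-t)$ and let $t\downarrow0$. For $b=c=e_1$, the cost is at least $1/(2t)$. For $b=c=(e_1+e_2)/\sqrt2$, it stays bounded, because the limiting system is controllable and observable.
\end{remark}

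\section{Analysis of the gradient flow\\ for arbitrary gains}
We now take $m=p=1$ and $n\ge2$, with $L>0$ and with arbitrary $\epsilon,\delta>0$. Theorem~\ref{thm:global} identifies a global minimum point of $\Phi$, but it does not exclude other local minima. Equilibria supported on several modes are present already in the zero-gain limit~\cite[Prop.~3]{chen2018}. We show that such equilibria are unstable without computing them.

\subsection{Feedback gains as coordinates}
Let $k:=Kb$ and $h:=\Sigma c$. As in~\cite{chen2018}, we use the Cauchy matrix
$$
\Psi:=\left[\frac1{l_i+l_j}\right]_{ij}\ge0 .
$$
By~\eqref{eq:lyap}, $X(G)=\diag(k)\Psi\diag(k)$. Thus
$$
b=\big(K(0)-\diag(k)\Psi\diag(k)\big)^{-1}k,
$$
and $b\mapsto k$ is an analytic diffeomorphism of $\R^n$ onto an open set. In the coordinates $(k,h)$,
\begin{equation}\label{eq:fz}
f=h^\top X(G)h=z^\top\Psi z,\qquad z_i:=k_ih_i .
\end{equation}

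We next express the constraint $|b|^2=\epsilon$ in these coordinates. Put
$$
d_i:=2l_ik_i^2,\qquad q_i:=k_ib_i,\qquad \sigma:=\sum_iq_i,
$$
and let $D:=\diag(d)$ and $l:=(l_1,\ldots,l_n)^\top$. The matrix $\Psi D$ has the same eigenvalues as $(2L)^{1/2}X(G)(2L)^{1/2}$. They lie in $[0,1)$, because $0\le X(G)<K(0)$. Hence $(I-\Psi D)^{-1}=\sum_{j\ge0}(\Psi D)^j$ maps vectors with positive entries to vectors with positive entries.

The equation $k=K(0)b-X(G)b$ reads
\begin{equation}\label{eq:bk}
b_i=2l_ik_iW_i,\qquad W_i:=1+(\Psi q)_i .
\end{equation}
It follows that
\begin{equation}\label{eq:q}
q=D(\one+\Psi q),
\end{equation}
and that the vector $\mathbf W:=(W_i)$ equals $(I-\Psi D)^{-1}\one$. So $W_i>0$ and $q_i=d_iW_i\ge0$, and $b$ and $k$ have the same support. We also need the positive vector
$$
\mathbf V=(V_i):=(I-\Psi D)^{-1}(l+\sigma\one).
$$
By~\eqref{eq:bk}, $|b|^2=\sum_i2l_iq_iW_i$. Symmetrizing the double sum in this expression gives
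\begin{equation}\label{eq:E}
|b|^2=E(d):=\sigma^2+2l^\top q ,
\end{equation}
where $q$, and hence $\sigma$, is regarded as a function of $d$ through~\eqref{eq:q}. Define the rational functions
\begin{gather*}
W(s):=1+\sum_i\frac{d_iW_i}{s+l_i},\quad
V(s):=s+\sigma+\sum_i\frac{d_iV_i}{s+l_i},\\
\Pi(s):=\sum_i\frac{2l_iq_iV_i}{l_i^2-s^2}.
\end{gather*}
Then $W(l_i)=W_i$ and $V(l_i)=V_i$. The function $W$ is Kalman's return difference~\cite{kalman}. It satisfies $\re W\ge1$ on the closed right half plane. A tilde will denote the corresponding object built from $(c,h)$.

Let $\mathcal R$ be the space of real rational functions that vanish at infinity and have no pole with $\re s\ge0$. We give it the norm
$$
\|g\|^2:=\int_\R|g(\ii\omega)|^2\dw .
$$
For $g\in\mathcal R$ and $t>0$, Cauchy's formula shows that the inner product of $g$ with $1/(s+t)$ is $g(t)$. In particular,
\begin{equation}\label{eq:norm}
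\Big\|\sum_i\frac{x_i}{s+l_i}\Big\|^2=x^\top\Psi x .
\end{equation}
Integrating $2sg(s)/(t^2-s^2)$ and $sg(s)^2$ around large half discs in the right half plane gives
\begin{gather}
g(t)=-\int_\R\frac{2\omega\im g(\ii\omega)}{t^2+\omega^2}\dw,\label{eq:poisson}\\
\Big(\lim_{s\to\infty}sg(s)\Big)^2=-4\int_\R\omega\re g(\ii\omega)\im g(\ii\omega)\dw.\label{eq:infinity}
\end{gather}

\begin{lemma}\label{lem:first}
We have $\partial E/\partial d_i=2W_iV_i$ and
\begin{equation}\label{eq:VW}
V(s)W(-s)=s+\Pi(s).
\end{equation}
Moreover, $V/W$ is positive and increasing on $(0,\infty)$.
\end{lemma}

\begin{proof}
Along any curve $d(t)$, equation~\eqref{eq:q} gives $(I-D\Psi)\dot q=\dot D\mathbf W$. Hence
$$
\dot E=2(l+\sigma\one)^\top\dot q=2\mathbf V^\top\dot D\mathbf W .
$$

The principal parts of $V(s)W(-s)$ add up to
$$
\sum_iq_iV_i\left(\frac1{s+l_i}+\frac1{l_i-s}\right)=\Pi(s),
$$
and $V(s)W(-s)=s+O(1/s)$ at infinity. This proves~\eqref{eq:VW}.

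On the imaginary axis, $\Pi$ is real, and~\eqref{eq:VW} gives
\begin{equation}\label{eq:axis}
\frac{V(\ii\omega)}{W(\ii\omega)}=\frac{\ii\omega+\Pi(\ii\omega)}{|W(\ii\omega)|^2}.
\end{equation}
The function $V/W-s$ belongs to $\mathcal R$. By~\eqref{eq:poisson}, for $t>0$,
$$
\frac{V(t)}{W(t)}=t+\int_\R\frac{2\omega^2\,(1-|W(\ii\omega)|^{-2})}{t^2+\omega^2}\dw .
$$
Since $\int_\R4t\omega^2(t^2+\omega^2)^{-2}\,d\omega=2\pi$, we obtain
$$
\frac{d}{dt}\frac{V(t)}{W(t)}=\int_\R\frac{4t\omega^2\,|W(\ii\omega)|^{-2}}{(t^2+\omega^2)^2}\dw>0 .
$$
Positivity of $V$ and $W$ on $(0,\infty)$ is clear from their definitions.
\end{proof}

Each positive zero of $\Pi$ provides a direction tangent to the constraint, along which the second derivative of $E$ can be computed exactly.

\begin{lemma}\label{lem:second}
Let $a>0$ be different from every $l_i$, and suppose that $\Pi(a)=0$. Put
\begin{equation}\label{eq:xi}
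\xi_i:=\frac{2l_i}{l_i^2-a^2}.
\end{equation}
Along the line $d_i(t)=d_i(1+t\xi_i)$, we have, at $t=0$,
$$
\dot E=0,\qquad \ddot E\le8\int_\R\frac{\omega^2\,\Pi(\ii\omega)}{(a^2+\omega^2)^2}\dw .
$$
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:first}, $\dot E=2\sum_i\xi_iq_iV_i=2\Pi(a)=0$. Differentiating~\eqref{eq:q} twice gives $(I-D\Psi)\ddot q=2\dot D\Psi\dot q$. So, by~\eqref{eq:E},
\begin{equation}\label{eq:Eddot}
\ddot E=2\dot\sigma^2+4\sum_i\xi_id_iV_i\,(\Psi\dot q)_i .
\end{equation}

To find $\dot q$, let $\kappa:=W(a)W(-a)$ and
$$
U(s):=\frac{sW(s)-\kappa V(s)}{a^2-s^2}.
$$
By~\eqref{eq:VW}, $V(\pm a)W(\mp a)=\pm a$. So the numerator of $U$ vanishes at $\pm a$, and
$$
U(s)=\sum_i\frac{u_i}{s+l_i},\qquad u_i:=\frac{d_i(l_iW_i+\kappa V_i)}{l_i^2-a^2}.
$$
Moreover,
$$
(\Psi u)_i=U(l_i)=\frac{\kappa V_i-l_iW_i}{l_i^2-a^2}.
$$
Hence $u_i-d_i(\Psi u)_i=\xi_id_iW_i$. This is the equation $(I-D\Psi)u=\dot D\mathbf W$, so $u=\dot q$.

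Let $g:=U/W\in\mathcal R$. Then $\dot\sigma=\lim_{s\to\infty}sg(s)$ and $(\Psi\dot q)_i=W_ig(l_i)$. Put
$$
\eta(\omega):=\frac{\kappa}{|W(\ii\omega)|^2},\qquad \varrho(\omega):=\frac{\omega^2\,\Pi(\ii\omega)}{(a^2+\omega^2)^2}\ge0 .
$$
By~\eqref{eq:axis},
$$
\re g(\ii\omega)=-\frac{\eta\,\Pi(\ii\omega)}{a^2+\omega^2},\qquad \im g(\ii\omega)=\frac{\omega(1-\eta)}{a^2+\omega^2}.
$$
Thus~\eqref{eq:infinity} gives
$$
\dot\sigma^2=4\int_\R\varrho\,\eta(1-\eta)\dw .
$$
Next, by partial fractions,
$$
\sum_i\frac{\xi_iq_iV_i}{l_i^2+\omega^2}=\frac{\Pi(a)-\Pi(\ii\omega)}{a^2+\omega^2}=-\frac{\Pi(\ii\omega)}{a^2+\omega^2}.
$$
Together with~\eqref{eq:poisson}, this gives
$$
\sum_i\xi_iq_iV_i\,g(l_i)=2\int_\R\varrho\,(1-\eta)\dw .
$$
Substituting both integrals into~\eqref{eq:Eddot}, we obtain
$$
\ddot E=8\int_\R\varrho\,(1-\eta^2)\dw\le8\int_\R\varrho\dw. \qedhere
$$
\end{proof}

\subsection{The set of equilibria}
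By~\eqref{eq:fz}, $f\ge0$. So any point with $f=0$ is a global maximum point of $\Phi$. From now on, we fix an equilibrium of~\eqref{eq:flow} with $f>0$. We choose the eigenbasis of $L$ so that $b$ has at most one nonzero entry in each eigenspace.

There are multipliers $\alpha,\beta$ such that $(k,h)$ is a critical point of
$$
\mathcal L(k,h):=f-\alpha E(d)-\beta E(\tilde d).
$$
On vectors tangent to the two constraints, the Hessian of $\Phi$ is the negative of the Hessian of $\mathcal L$. Define
$$
\psi(s):=\sum_i\frac{z_i}{s+l_i}.
$$
By Lemma~\ref{lem:first}, the equations $k_i\,\partial\mathcal L/\partial k_i=0$ and $h_i\,\partial\mathcal L/\partial h_i=0$ read
\begin{equation}\label{eq:critical}
\left\{
\begin{array}{l}
z_i\psi(l_i)=2\alpha q_iV_i=4\alpha\, l_ik_i^2W_iV_i,\vspace{2pt}\\
z_i\psi(l_i)=2\beta\tilde q_i\tilde V_i=4\beta\, l_ih_i^2\tilde W_i\tilde V_i .
\end{array}
\right.
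\end{equation}
The left hand sides sum to $f>0$, so $\alpha,\beta>0$. It follows that $z_i\ne0$ whenever $k_i\ne0$ or $h_i\ne0$. Thus $k$, $h$, and $z$ have a common nonempty support $\mathcal I$. By our choice of basis, the $l_i$ with $i\in\mathcal I$ are distinct.

Suppose first that $r:=|\mathcal I|\ge2$. We will vary only the entries in $\mathcal I$, and the other indices then drop out of all formulas. So, in the next two propositions, we relabel $\mathcal I=\{1,\ldots,r\}$ with $l_1<\cdots<l_r$. Comparing principal parts and using~\eqref{eq:critical}, we find
\begin{equation}\label{eq:spectral}
\psi(s)\psi(-s)=2\alpha\Pi(s)=2\beta\tilde\Pi(s).
\end{equation}

\begin{proposition}\label{prop:zero}
If $f>0$ and $|\mathcal I|\ge2$, then $\psi$ has a zero $a\in(l_1,l_2)$ such that
\begin{equation}\label{eq:zero}
|\psi(-a)|>4a\,|\psi'(a)| .
\end{equation}
\end{proposition}

\begin{proof}
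On each interval $(l_j,l_{j+1})$, the function $\Pi$ runs from $-\infty$ to $+\infty$, so it has a zero $a_j$ there. By~\eqref{eq:spectral}, one of $\pm a_j$ is a zero of $\psi$. The numerator of $\psi$ has degree at most $r-1$, so these are all of its zeros. Thus $\psi$ is a nonzero constant times $Q\Theta$, where
$$
Q(s):=\frac{\prod_{j=1}^{r-1}(s+a_j)}{\prod_{i=1}^r(s+l_i)},\qquad
\Theta(s):=\prod_{j\in J}\frac{s-a_j}{s+a_j},
$$
for some $J\subseteq\{1,\ldots,r-1\}$.

{\em 1. The ratios $W/Q$ and $\tilde W/Q$ increase on $(0,\infty)$.} The function $W(-s)$ increases from $-\infty$ to $+\infty$ on each $(l_j,l_{j+1})$, and from $-\infty$ to $1$ on $(l_r,\infty)$. Let $\mu_1<\cdots<\mu_r$ be its zeros in these intervals. By~\eqref{eq:VW}, $W(-a_j)=a_j/V(a_j)>0$, so $\mu_j<a_j$. Therefore
$$
\frac{W(s)}{Q(s)}=(s+\mu_r)\prod_{j=1}^{r-1}\frac{s+\mu_j}{s+a_j}
$$
is increasing. The same argument applies to $\tilde W$, since $\tilde\Pi(a_j)=0$.

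{\em 2. We have $1\in J$ and $|\Theta(l_1)|<1/2$.} Multiplying the two equations in~\eqref{eq:critical} gives
$$
\psi(l_i)^2=16\alpha\beta\,l_i^2\,W_iV_i\tilde W_i\tilde V_i .
$$
Hence, up to a positive constant independent of $i$, the number $(1+l_1/l_i)^2\,\Theta(l_i)^2$ is the value at $s=l_i$ of
$$
\big((s+l_1)Q\big)^2\left(\frac WQ\right)^2\left(\frac{\tilde W}Q\right)^2\frac VW\,\frac{\tilde V}{\tilde W}.
$$
Each of these five factors is positive and increasing on $(0,\infty)$. For the first, this holds because $a_j<l_{j+1}$. For the others, it follows from Step~1 and Lemma~\ref{lem:first}. Comparing $i=1$ with $i=2$, we get
\begin{equation}\label{eq:theta}
2\,|\Theta(l_1)|\le\frac{l_1+l_2}{l_2}\,|\Theta(l_2)| .
\end{equation}
In particular, $|\Theta(l_1)|<|\Theta(l_2)|$. Every factor of $\Theta$ with $j\ge2$ decreases in modulus on $[l_1,l_2]$, so we must have $1\in J$. Thus $a:=a_1$ is a zero of $\psi$. Since $|\Theta(l_2)|\le(l_2-a)/(l_2+a)$ and $l_1<a$, the right hand side of~\eqref{eq:theta} is less than $1$.

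{\em 3. Proof of~\eqref{eq:zero}.} The factorization of $\psi$ gives
$$
\frac{|\psi(-a)|}{2a|\psi'(a)|}
=\prod_{i=1}^r\frac{l_i+a}{|l_i-a|}\,
\prod_{j\in J\setminus\{1\}}\frac{a_j+a}{a_j-a}\,
\prod_{j\notin J}\frac{a_j-a}{a_j+a}.
$$
For $j\notin J$, we have $a<l_j<a_j$. So the $j$th factor of the last product, multiplied by the $j$th factor of the first, exceeds $1$. Of the remaining factors in the first product, all of which exceed $1$, we keep only the one with $i=1$. In the middle product, replacing $a$ with $l_1<a$ decreases each factor. Therefore
$$
\frac{|\psi(-a)|}{2a|\psi'(a)|}\ge\prod_{j\in J}\frac{a_j+l_1}{a_j-l_1}=\frac1{|\Theta(l_1)|}>2. \qedhere
$$
\end{proof}

\begin{proposition}\label{prop:saddle}
If $f>0$ and $|\mathcal I|\ge2$, then the Hessian of $\Phi$ at the equilibrium has a negative eigenvalue.
\end{proposition}

\begin{proof}
Take $a$ from Prop.~\ref{prop:zero} and $\xi$ from~\eqref{eq:xi}. Consider the curve
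$$
k_i(t)=k_i\sqrt{1+t\xi_i},\qquad h_i(t)=h_i\sqrt{1+t\xi_i},\qquad i\in\mathcal I .
$$
Along it, each of $d_i$, $\tilde d_i$, and $z_i$ is multiplied by $1+t\xi_i$. By~\eqref{eq:spectral}, $\Pi(a)=\tilde\Pi(a)=0$. So Lemma~\ref{lem:second} applies to both constraints, and the curve is tangent to both at $t=0$. It suffices to show that $\ddot{\mathcal L}>0$ there.

Define
$$
\chi(s):=\frac{2s\,\psi(s)}{a^2-s^2},\qquad \zeta(s):=\sum_i\frac{\xi_iz_i}{s+l_i}.
$$
Since $\psi(a)=0$, we have $\chi\in\mathcal R$ and $\chi(a)=-\psi'(a)$. By Lemma~\ref{lem:second} and~\eqref{eq:spectral}, the second derivatives of $\alpha E(d)$ and of $\beta E(\tilde d)$ are each at most
$$
4\int_\R\frac{\omega^2|\psi(\ii\omega)|^2}{(a^2+\omega^2)^2}\dw=\|\chi\|^2 .
$$
By~\eqref{eq:fz} and~\eqref{eq:norm}, $\ddot f=2\|\zeta\|^2$. The residue of $\chi$ is $\xi_iz_i$ at $-l_i$ and $-\psi(-a)$ at $-a$. Hence
$$
\zeta(s)=\chi(s)+\frac{\psi(-a)}{s+a},
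$$
and so
$$
\|\zeta\|^2=\|\chi\|^2+2\psi(-a)\chi(a)+\frac{\psi(-a)^2}{2a}.
$$
We conclude that
$$
\ddot{\mathcal L}\ge2\|\zeta\|^2-2\|\chi\|^2=\frac{\psi(-a)^2}{a}-4\psi(-a)\psi'(a),
$$
which is positive by~\eqref{eq:zero}.
\end{proof}

It remains to treat equilibria supported on one mode. Here we return to the original labeling of the $l_i$.

\begin{proposition}\label{prop:single}
Let $\mathcal I=\{i\}$. If $l_j<l_i$ for some $j$, then the Hessian of $\Phi$ at the equilibrium has a negative eigenvalue. If $l_j>l_i$ for all $j\ne i$, then it is positive definite.
\end{proposition}

\begin{proof}
The tangent vectors are those that leave $k_i$ and $h_i$ fixed. Write $k_j=k_ix_j$ and $h_j=h_i\tilde x_j$ for $j\ne i$. By~\eqref{eq:fz} and Lemma~\ref{lem:first}, the quadratic part of $\mathcal L$ is the sum over $j\ne i$ of
$$
\frac{2z_i^2\,x_j\tilde x_j}{l_i+l_j}-4\alpha k_i^2\,l_jW_jV_j\,x_j^2-4\beta h_i^2\,l_j\tilde W_j\tilde V_j\,\tilde x_j^2 .
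$$
We eliminate $\alpha$ and $\beta$ by~\eqref{eq:critical}, in which $z_i\psi(l_i)=z_i^2/(2l_i)$. The $j$th term becomes
\begin{equation}\label{eq:block}
-\frac{z_i^2}{l_i+l_j}\left(\frac{\Gamma(l_j)}{\Gamma(l_i)}\,x_j^2+\frac{\tilde\Gamma(l_j)}{\tilde\Gamma(l_i)}\,\tilde x_j^2-2x_j\tilde x_j\right),
\end{equation}
where $\Gamma(s):=s(s+l_i)W(s)V(s)$. Since $W(s)=1+q_i/(s+l_i)$,
$$
\Gamma(s)=\frac s{s+l_i}\,(s+l_i+q_i)^2\,\frac{V(s)}{W(s)} .
$$
By Lemma~\ref{lem:first}, $\Gamma$ is positive and strictly increasing on $(0,\infty)$, and so is $\tilde\Gamma$. If $l_j>l_i$, both ratios in~\eqref{eq:block} exceed $1$, and~\eqref{eq:block} is negative definite. If $l_j<l_i$, both ratios are less than $1$, and~\eqref{eq:block} is positive at $x_j=\tilde x_j=1$.
\end{proof}

\subsection{The unique stable equilibrium}
Let $\mathcal M\subset\mathcal X^2$ be the set of pairs $(vv^\top,vv^\top)$, where $v$ is a unit eigenvector of $A$ for its largest eigenvalue. Our second main result is the following.

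\begin{theorem}\label{thm:flow}
Let $A$ be symmetric and negative definite, with $n\ge2$. Consider one actuator and one sensor, with arbitrary gains $\epsilon,\delta>0$.
\begin{enumerate}
\item The local minimum points of $\Phi$ on $\mathcal X^2$ are exactly the points of $\mathcal M$, and they are global minimum points. Every other equilibrium of~\eqref{eq:flow} is a global maximum point or has a Hessian with a negative eigenvalue.
\item For almost every initial condition, the solution of~\eqref{eq:flow} converges to a point of $\mathcal M$.
\item If the largest eigenvalue of $A$ is simple, then the single point of $\mathcal M$ is exponentially stable, and no other equilibrium is stable.
\end{enumerate}
\end{theorem}

\begin{proof}
1) By Theorem~\ref{thm:global}, the points of $\mathcal M$ are global minimum points. Props.~\ref{prop:saddle} and~\ref{prop:single} show that the Hessian has a negative eigenvalue at every equilibrium outside $\mathcal M$ with $f>0$. The remaining equilibria lie in $\mathcal Z:=\{f=0\}$, which consists of global maximum points. The function $f$ is analytic and not identically zero on the connected manifold $\mathcal X^2$. So $\mathcal Z$ has measure zero, and hence empty interior. In particular, no point of $\mathcal Z$ is a local minimum point.

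2) We use two known results. First, every trajectory of a real analytic gradient flow on a compact manifold converges to a single equilibrium~\cite{lojasiewicz}. Second, for a $C^1$ diffeomorphism of a manifold, consider the fixed points at which the derivative has an eigenvalue of modulus greater than one. The set of points whose orbits converge to such a fixed point has measure zero, whether or not these fixed points are isolated~\cite{lee}.

Apply the second result to the time-one map of~\eqref{eq:flow}. By part~1), almost every trajectory then converges to a point of $\mathcal M\cup\mathcal Z$. Since $f$ is nonnegative and does not decrease along the flow, a trajectory converging to a point of $\mathcal Z$ must start in the null set $\mathcal Z$.

3) By Prop.~\ref{prop:single}, the Hessian at the point of $\mathcal M$ is positive definite, so this point is exponentially stable. By part~2), every neighborhood of any other equilibrium contains initial conditions whose trajectories converge to it. Hence no other equilibrium is stable.
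\end{proof}

\section{Conclusions}
For symmetric, stable systems with identity weights and covariances, the joint design problem has an explicit solution at all gains and for any number of actuators and sensors: the gains are matched to the modes in order (Theorem~\ref{thm:global}). For one actuator and one sensor, the gradient flow of~\cite{chen2018} finds an optimal design from almost every initial condition, with no smallness assumption on the gains (Theorem~\ref{thm:flow}).

We have not determined whether local minima that are not global can occur with several actuators or sensors. Our analysis of the flow also does not cover singular $A$, although the formula for the minimum does (Corollary~\ref{cor:semidefinite}). For unstable $A$, Remark~\ref{rmk:unstable} shows that the optimal design can take a different form. For nonsymmetric $A$, formula~\eqref{eq:sqrt} is not available, and our arguments do not apply.

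\end{document}
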